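# Essential Efficient Solutions of Symmetric Vector Quasi-Equilibrium Problems and Homotopy Groups of Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which efficient solutions of a symmetric vector quasi-equilibrium problem are essential, that is, persist under all small cone-convex, possibly set-valued, perturbations of the bifunctions. The strategy spaces are finite-dimensional, the ordering cone has a base, the unperturbed bifunctions are cone-convex and continuously differentiable in the deviation, and the constraint mappings are not perturbed. A necessary and sufficient condition is given in terms of fields of almost improving directions. An isolated interior solution is essential if and only if it is proper and a certain class in $\pi_{n-1}(S^{n-k-1})$ is nonzero, where $n$ is the number of variables and $k$ is the rank of the derivative. Under regularity conditions, a similar criterion covers nonisolated solutions and active constraints. Every homotopy class occurs, although for $k\ge1$ all strictly positive scalarizations have local degree zero. As applications, we characterize the hyperstable isolated interior proper equilibria of vector games by stable homotopy, and we show that essentiality is undecidable for piecewise linear problems with ten variables and eight criteria.

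**Key words:** *symmetric vector quasi-equilibrium problem, efficient solution, essential solution, lower semicontinuity, homotopy groups of spheres, scalarization*

**Mathematics Subject Classification:** *49J53, 49K40, 55Q40, 90C29, 91A10*

## 1 Introduction

The symmetric vector quasi-equilibrium problem of Fu [7] is a two-person game with vector payoffs and moving constraints. Weak solutions were obtained in [4, 7] and strong solutions in [8]. Han, Gong and Huang [12] introduced set-valued and mixed versions of the problem and obtained efficient solutions. They applied a strictly positive functional to the data and solved the resulting scalar problem by a fixed point theorem.

Such a theorem does not say which efficient solutions remain when the data are slightly wrong. Following Fort [5], we call these solutions essential. For scalar problems there is a classical answer: an isolated interior fixed point is essential exactly when its index is nonzero (O'Neill [18]). Govindan and Wilson [11] proved a counterpart for finite games, allowing duplicate strategies; see also [10].

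For vector problems, Yang and Yu [21] and Chen and Gong [2] proved that essential components of weak solutions exist. Gong and Yao [9] obtained lower semicontinuity of efficient solutions under strict monotonicity. Zhong and Huang [22] expressed Hausdorff lower semicontinuity through a gap condition on the nearby problems. Stability of strong equilibria is studied in [3]. We know of no counterpart of O'Neill's theorem for efficient solutions.

The scalarization method suggests using the indices of the scalarized problems. We show that this gives the wrong answer, and we find the correct invariant. We work with finite-dimensional strategy spaces, a cone with a base and possibly empty interior, and unperturbed data that are cone-convex and smooth in the deviation. The constraint mappings may move with the strategies but are not perturbed. The main results are the following.

- Solutions in a compact set can be removed by arbitrarily small perturbations exactly when the set carries continuous fields of feasible, almost improving directions (Theorem 3.2). No constraint qualification or monotonicity is needed.
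- Near a proper solution satisfying strict complementarity and constant rank conditions, the question reduces to one finite system of equations (Theorem 3.9). For an isolated interior proper solution, the complete invariant lies in $\pi_{n-1}(S^{n-k-1})$ (Theorem 3.10). The classical index is the case $k=0$, which occurs exactly at strong solutions.
- Every class occurs (Example 3.12). The Hopf map gives a polynomial bicriteria game with an essential equilibrium at which every strictly positive scalarization has degree zero (Example 4.3).
- An isolated interior proper equilibrium of a game is hyperstable exactly when its class is stably nonzero (Theorem 4.4).
- For nonisolated solutions, essentiality is undecidable (Theorem 4.1).

Several tools come from elsewhere. Fields of improving directions go back to Smale [19], and dilated cones to Henig [13]. Homotopy groups of spheres are a classical tool for underdetermined equations [16]. Franek and Krčál [6] related robust solvability of equations and inequalities to the extension problem, which is undecidable by Čadek et al. [1]. Our undecidability proof adapts that reduction. The copying of strategies in Section 4.2 follows [10, 11, 15].

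Section 2 fixes the setting and collects some lemmas. Section 3 proves the stability theorems. Section 4 applies them to mixed problems, games and semi-infinite programs.

## 2 Preliminaries

Let $X_1=X$ and $X_2=Y$ be Euclidean spaces, where $Y=\{0\}$ is allowed, and put $\mathbb X=X\times Y\ne\{0\}$. Let $E\subseteq X$ and $D\subseteq Y$ be nonempty compact convex sets. Points of $K=E\times D$ are written $z=(z_1,z_2)=(x,y)$.

Let $S_1:K\to2^E$ and $S_2:K\to2^D$ be continuous with nonempty closed convex values. Put
$$S(z)=S_1(z)\times S_2(z),\qquad \Sigma=\{z\in K:z\in S(z)\}.$$
The set $\Sigma$ is compact. For $z\in\Sigma$, let $I(z)$ be the closed convex cone generated by $S(z)-z$. By Berge's theorem, the projection of a given point onto $S_i(z)$ is continuous in $z$.

Let $Z$ be a real normed space and $C\ne\{0\}$ a closed convex cone in $Z$, with dual cone $C^*$. We assume that the set $C^\#$ of continuous linear functionals that are positive on $C\setminus\{0\}$ is nonempty. Equivalently, $C$ has a base. Fix $\ell\in C^\#$ and $e\in C\setminus\{0\}$.

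Give $\mathbf Z=Z\times Z$ the sum norm, put $\mathbf C=C\times C$, and write $\ell(p_1,p_2)=\ell(p_1)+\ell(p_2)$. For $\eta>0$, let
$$C_\eta=\{p\in Z:\operatorname{dist}(p,C)<\eta\,\ell(p)\}.$$
This is an open convex cone on which $\ell>0$. It contains $C\setminus\{0\}$, and $C_\eta+C\subseteq C_\eta$. Define $\mathbf C_\eta\subseteq\mathbf Z$ in the same way.

**Definition 2.1.** A *problem* is a pair $\Gamma=(F_1,F_2)$ of lower semicontinuous mappings $F_i:K\times X_i\to2^Z$ with nonempty values, such that $F_i(z,0)\subseteq C$ and $F_i(z,\cdot)$ is $C$-convex:
$$tF_i(z,v)+(1-t)F_i(z,w)\subseteq F_i(z,tv+(1-t)w)+C,\qquad 0\le t\le1.$$
A point $z\in\Sigma$ is an *efficient solution* if
$$F_i(z,u-z_i)\cap(-C\setminus\{0\})=\emptyset,\qquad u\in S_i(z),\ i=1,2. \tag{2.1}$$
It is a *weak solution* if (2.1) holds with $\operatorname{int}C$ in place of $C\setminus\{0\}$. It is a *strong solution* if all the sets $F_i(z,u-z_i)$ in (2.1) lie in $C$.

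This is the problem of [12], written in terms of the deviation $v$: in the notation used there, $F_1(z,v)=F(x,y,x+v,x)$. We require the data to be defined for all $v$.

A problem is *smooth* if each $F_i$ is single-valued and continuous, $F_i(z,0)=0$, and the derivative $D_vF_i$ exists and is jointly continuous. In that case put
$$T_i(z)=D_vF_i(z,0),\qquad T(z)v=(T_1(z)v_1,T_2(z)v_2).$$
Compactness gives
$$\omega(t):=\sup_{i,\ z\in K,\ \|v\|\le2}\|t^{-1}F_i(z,tv)-T_i(z)v\|\to0\quad\text{as }t\downarrow0.$$

The set of *proper solutions*, in the sense of Kuhn and Tucker, is
$$P=\{z\in\Sigma:T(z)I(z)\cap(-\mathbf C)=\{0\}\}.$$
By $C$-convexity, $F_i(z,v)\in T_i(z)v+C$, so proper solutions are efficient. A point $z_0$ is *interior* if $z_0\in\operatorname{int}S(z_0)$. Then $z\in\Sigma$ and $I(z)=\mathbb X$ for all $z$ near $z_0$.

**Definition 2.2.** Let $\Gamma$ be smooth and put $\rho=1+\operatorname{diam}K$.

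(i) A problem $\Gamma'$ is a *$\delta$-perturbation* of $\Gamma$ if every element of $F_i'(z,v)$ is within $\delta$ of $F_i(z,v)$ whenever $z\in K$, $\|v\|\le\rho$ and $i=1,2$.

(ii) A compact set $Q\subseteq K$ is *robust* if, for some $\delta>0$, every $\delta$-perturbation has an efficient solution in $Q$.

(iii) An efficient solution is *essential* if all its compact neighborhoods in $K$ are robust.

Thus the efficient solution mapping is lower semicontinuous at $\Gamma$ exactly when all efficient solutions are essential.

**Lemma 2.3.** *Let $Q\subseteq\Sigma$ be compact, and let $T'(z):\mathbb X\to\mathbf Z$ be linear operators depending continuously on $z\in Q$. Suppose that $T'(z)I(z)$ meets $-\mathbf C_\eta$ for every $z\in Q$. Then there is a continuous field of unit vectors $w(z)\in I(z)$ with $T'(z)w(z)\in-\mathbf C_\eta$. The same holds with a fixed subspace in place of $I(z)$.*

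*Proof.* Let $a\in Q$. Since $\mathbf C_\eta$ is an open cone, some $u\in S(a)$ satisfies $T'(a)(u-a)\in-\mathbf C_\eta$. If $u(z)$ is the projection of $u$ onto $S(z)$, then $T'(z)(u(z)-z)\in-\mathbf C_\eta$ for $z$ near $a$. Combine these local fields by a partition of unity. The inclusions are preserved by convexity. The result is nonzero because $0\notin\mathbf C_\eta$, so it can be normalized. For a fixed subspace, use constant local fields. □

Let $h$ map an $n$-manifold continuously into $\mathbb R^q$, where $n,q\ge1$, and let $z_0$ be an isolated zero. Write $[h]\in\pi_{n-1}(S^{q-1})$ for the class of $h/\|h\|$ on a small coordinate sphere about $z_0$. The equality $[h]=0$ means that this map is homotopic to a constant.

**Lemma 2.4.** *On a compact neighborhood of $z_0$ containing no other zero, $h$ is a uniform limit of continuous zero-free maps if and only if $[h]=0$.*

*Proof.* A close zero-free approximation is homotopic to $h$ in $\mathbb R^q\setminus\{0\}$ on a coordinate sphere, and it extends over the ball. Hence $[h]=0$.

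Conversely, let $[h]=0$ and take an arbitrarily small coordinate ball. Extend $h/\|h\|$ from its boundary to a map $\psi$ of the ball into $S^{q-1}$. On the ball, replace $h$ by $\max\{\|h\|,\delta\}\psi$, where $\delta$ is the minimum of $\|h\|$ on the boundary. □

Up to sign, $[h\times\mathrm{id}_{\mathbb R^s}]$ is the $s$-fold suspension of $[h]$. For large $s$ it is the *stable class* of $h$, an element of the stable stem $\pi^S_{n-q}$. Cartesian products of maps correspond, up to sign, to products in the ring $\pi_*^S$.

**Lemma 2.5** ([17, 20])**.** *Every element of $\pi_k^S$ with $k\ge1$ is nilpotent. The group $\pi_3(S^2)\cong\mathbb Z$ is generated by the Hopf map, whose stable class generates $\pi_1^S\cong\mathbb Z/2$. Moreover, $\pi_4^S=\pi_5^S=\pi_{12}^S=0$.*

**Lemma 2.6** ([1, Theorem 1.1(a)])**.** *No algorithm decides, given finite simplicial complexes $\mathcal A\subseteq\mathcal X$ with $\dim\mathcal X=4$ and a simplicial map $\varphi:\mathcal A\to S^2$, whether $\varphi$ extends continuously over $\mathcal X$.*

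We also use Borsuk's theorem: for a map from a closed subset of a compact metric space into a sphere, extendability depends only on the homotopy class.

## 3 Stability Theorems

Throughout this section, $\Gamma$ is a smooth problem.

**Definition 3.1.** An *$\varepsilon$-field* on a compact set $Q\subseteq K$ is a continuous map $v:Q\cap\Sigma\to\mathbb X\setminus\{0\}$ such that
$$v(z)\in I(z),\qquad \operatorname{dist}(T(z)v(z),-\mathbf C)\le\varepsilon\|v(z)\|.$$
The empty map is allowed.

Let $\Delta_i(z):X_i\to Z$ be linear operators depending continuously on $z\in K$. We write $\Gamma+\Delta$ for the problem with data $F_i(z,v)+\Delta_i(z)v$, and $\|\Delta\|$ for the uniform norm.

**Theorem 3.2.** *For a compact set $Q\subseteq K$, the following are equivalent.*

(i) *$Q$ is robust.*

(ii) *$\Gamma+\Delta$ has an efficient solution in $Q$ whenever $\|\Delta\|$ is sufficiently small.*

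(iii) *For some $\varepsilon>0$, there is no $\varepsilon$-field on $Q$.*

(iv) *There are $\delta,\eta>0$ such that, for every $\delta$-perturbation $\Gamma'$, some $z\in Q\cap\Sigma$ satisfies $F_i'(z,u-z_i)\cap(-C_\eta)=\emptyset$ for all $u\in S_i(z)$ and $i=1,2$.*

*Proof.* The implications (iv)⇒(i)⇒(ii) are immediate. All four statements fail if $Q\cap\Sigma=\emptyset$, so assume that this set is nonempty.

(ii)⇒(iii). Let $v$ be an $\varepsilon$-field of unit vectors, with $\varepsilon<1/2$. We construct $\Delta$ with $\|\Delta\|=O(\varepsilon)$ such that $\Gamma+\Delta$ has no efficient solution in $Q$.

For $a\in Q\cap\Sigma$, choose $u_a\in S(a)$ and $s_a>0$ with $\|s_a(u_a-a)-v(a)\|<\varepsilon$. Let $u_a(z)$ be the projection of $u_a$ onto $S(z)$. Then $\|s_a(u_a(z)-z)-v(z)\|<\varepsilon$ near $a$. Take a finite partition of unity $(\phi_a)$ subordinate to these neighborhoods, and put
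$$w(z)=\sum_a\phi_a(z)s_a(u_a(z)-z).$$
Then $\|w-v\|<\varepsilon$. Fix $t>0$ so that $\omega(t)<\varepsilon$ and $ts_a\le1$ for the finitely many $a$ used. By convexity, $z+tw(z)\in S(z)$.

The continuous map $b_i(z)=t^{-1}F_i(z,tw_i(z))$ takes values within $O(\varepsilon)$ of $-C$. Another partition of unity gives a continuous $c_i(z)\in C$ with $\|b_i+c_i\|=O(\varepsilon)$. Adding $\varepsilon e$, we arrange that $c_i(z)\in C\setminus\{0\}$. Define
$$\Delta_i(z)\xi=-\frac{\langle w_i(z),\xi\rangle}{\max\{\|w_i(z)\|^2,1/8\}}\,\bigl(b_i(z)+c_i(z)\bigr).$$
Its norm is $O(\varepsilon)$, and Dugundji's theorem extends it over $K$ with the same bound.

Let $z\in Q\cap\Sigma$. Since $\|w(z)\|\ge1/2$, some $i$ has $\|w_i(z)\|^2\ge1/8$. For this $i$,
$$F_i(z,tw_i(z))+\Delta_i(z)tw_i(z)=-tc_i(z)\in-C\setminus\{0\}.$$
So $z$ is not an efficient solution of $\Gamma+\Delta$.

(iii)⇒(iv). Suppose that (iv) fails. Fix $\delta,\eta>0$ and a $\delta$-perturbation $\Gamma'$ violating it. For each $a\in Q\cap\Sigma$ there are an index $i=i(a)$ and a point $u_a\in S_i(a)$ such that $F_i'(a,u_a-a_i)$ meets $-C_\eta$. Let $u_a(z)$ be the projection of $u_a$ onto $S_i(z)$. By lower semicontinuity, $F_i'(z,u_a(z)-z_i)$ meets $-C_\eta$ for $z$ near $a$.

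Take a subordinate finite partition of unity $(\phi_a)$ and put $\psi_i=\sum_{i(a)=i}\phi_a$. Where $\psi_i>0$, define
$$d_i(z)=\psi_i(z)^{-1}\sum_{i(a)=i}\phi_a(z)(u_a(z)-z_i)\in S_i(z)-z_i.$$
By $C$-convexity, $F_i'(z,d_i(z))$ contains a point $p\in-C_\eta$. Hence $d_i(z)\ne0$. Put $v_i=d_i/\|d_i\|$.

Let $0<t\le1$ and choose $p'\in F_i'(z,-tv_i(z))$. The origin lies strictly between $d_i(z)$ and $-tv_i(z)$. So for some $\alpha\in(0,1)$,
$$\alpha p+(1-\alpha)p'\in F_i'(z,0)+C\subseteq C.$$
It follows that $p'\in C_\eta$. On the other hand, $p'/t$ is within $r=\omega(t)+\delta/t$ of $-T_i(z)v_i(z)$. Therefore
$$\operatorname{dist}(T_i(z)v_i(z),-C)\le r+\eta\|\ell\|(\|T\|+r)=:\varepsilon_0.$$

The field $(\psi_1v_1,\psi_2v_2)$, with each component extended by zero, is continuous, lies in $I(z)$ and has norm at least $1/2$. It is thus a $2\varepsilon_0$-field. Choosing first $t$ and $\eta$, and then $\delta$, makes $\varepsilon_0$ arbitrarily small. So (iii) fails. □

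**Remark 3.3.** By (iii), robustness depends only on $T$ and $S$. If $\operatorname{int}C\ne\emptyset$, we may take $e\in\operatorname{int}C$. The perturbation constructed above then removes all weak solutions from $Q$ as well.

**Corollary 3.4.** *Let $Q'\subseteq Q\subseteq K$ be compact, and suppose that the closure of $Q\setminus Q'$ misses $P$. If $Q$ is robust, then so is $Q'$. In particular, every robust set meets $P$.*

*Proof.* Suppose that $Q'$ is not robust, and fix $\eta\in(0,1)$. Lemma 2.3 gives a field $w$ on $\Sigma\cap\operatorname{cl}(Q\setminus Q')$ with $Tw\in-\mathbf C_\eta$. By compactness, $(T+\Delta)w\in-\mathbf C_\eta$ for all sufficiently small $\Delta$.

By Theorem 3.2, choose such a $\Delta$ with $\|\Delta\|\le\eta$ for which $\Gamma+\Delta$ has no efficient solution, and hence no proper solution, in $Q'$. Now Lemma 2.3 applies to $T+\Delta$ on all of $Q\cap\Sigma$. It yields an $O(\eta)$-field for $\Gamma$ on $Q$. Thus $Q$ is not robust. For the last assertion, take $Q'=\emptyset$. □

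We next compute the obstruction to the existence of fields near a proper solution.

**Definition 3.5.** A point $z_0\in P$ is *regular* if the following hold on a neighborhood $U$ of $z_0$ in $K$, for some integer $a\ge0$.

(R1) There are continuous functions $\gamma_1,\dots,\gamma_a$ vanishing at $z_0$, and linear functionals $A_1(z),\dots,A_a(z)$ on $\mathbb X$ depending continuously on $z$, such that $\Sigma\cap U=\{\gamma\le0\}$ and, on this set,
$$I(z)=\{v:A_j(z)v\le0\text{ whenever }\gamma_j(z)=0\}.$$

(R2) There are continuous vector fields $r_1,\dots,r_a$ with $A_l(z)r_j(z)=\delta_{lj}$ and $T(z)r_j(z)\in-\mathbf C\setminus\{0\}$.

(R3) The restriction of $T(z)$ to $\ker A(z)$ has the same rank $k$ for all $z\in P\cap U$.

We write $\Sigma_0=\{z\in U:\gamma(z)=0\}$.

**Remark 3.6.** At an interior point, (R1) and (R2) hold with $a=0$. More generally, (R1) holds when the sets $S_i(z)$ are given by finitely many $C^1$ inequalities that are convex in the player's own variable, with linearly independent active gradients in that variable. Condition (R2) is a form of strict complementarity: dropping any one active constraint permits an improvement. Condition (R3) is automatic at an isolated point of $P$. It is also automatic when $\dim Z<\infty$ and the rank at $z_0$ is $2(\dim Z-1)$, the largest value possible on $P$.

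Fix a regular point $z_0$. Let $B$ be the intersection of $K$ with a sufficiently small closed ball about $z_0$, and put $B_0=B\cap\Sigma_0$. Define
$$L=\ker A(z_0),\qquad R(z)s=\sum_js_jr_j(z),\qquad \Phi(z)=(\mathrm{id}-R(z)A(z))|_L,\qquad \widehat T(z)=T(z)\Phi(z).$$
For $z\in B$, every $v\in\mathbb X$ has a unique representation
$$v=\Phi(z)u+R(z)s,\qquad u\in L,\quad s=A(z)v. \tag{3.1}$$
The norm $\|v\|$ is comparable to $\|u\|+\|s\|$, uniformly in $z$.

A *reduced $\varepsilon$-field* is a continuous map $u:B_0\to L\setminus\{0\}$ with $\operatorname{dist}(\widehat Tu,-\mathbf C)\le\varepsilon\|u\|$.

**Lemma 3.7.** *We have $P\cap B=\{z\in B_0:\widehat T(z)L\cap\mathbf C=\{0\}\}$. The set $B$ fails to be robust if and only if reduced $\varepsilon$-fields exist for every $\varepsilon>0$.*

*Proof.* If $z\in B\cap\Sigma$ and $\gamma_j(z)<0$, then $r_j(z)\in I(z)$, so $z\notin P$. For $z\in B_0$, the vector (3.1) lies in $I(z)$ exactly when $s\le0$. In that case
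$$\widehat Tu=Tv+TR(-s)\in Tv-\mathbf C. \tag{3.2}$$
Together with $\Phi(z)L\subseteq I(z)$, this proves the first assertion.

Let $v$ be an $\varepsilon$-field of unit vectors on $B$, and decompose it on $B_0$ by (3.1). By (3.2), $\operatorname{dist}(\widehat Tu,-\mathbf C)\le\varepsilon$. Since $s\le0$, condition (R2) gives a constant $c>0$ with
$$c\|s\|\le\ell(TRs)=\ell(Tv)-\ell(\widehat Tu)\le\|\ell\|\bigl(\varepsilon+\|\widehat T\|\,\|u\|\bigr).$$
As $\|v\|=1$, the norm $\|u\|$ is bounded below independently of small $\varepsilon$. So $u$ is a reduced $O(\varepsilon)$-field.

Conversely, extend a reduced $\varepsilon$-field $u$ continuously over $B\cap\Sigma$. The inequality $\operatorname{dist}(\widehat Tu,-\mathbf C)<2\varepsilon\|u\|$ holds on a neighborhood of $B_0$. Multiply $u$ by a nonnegative cutoff that is supported there and equals $1$ on $B_0$, and put $v=\Phi u-R\gamma$.

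Then $A_jv=-\gamma_j$, so $v\in I(z)$. Also $v\ne0$, because $u\ne0$ on $B_0$ and $\gamma\ne0$ elsewhere. Finally, $-TR\gamma\in-\mathbf C$. Hence $v$ is an $O(\varepsilon)$-field, and Theorem 3.2 completes the proof. □

Let $N=\ker\widehat T(z_0)$ and $q=\dim N$. Let $V$ be the orthogonal complement of $N$ in $L$, so that $\dim V=k$. Denote the orthogonal projections by $\pi_N$ and $\pi_V$.

**Lemma 3.8.** *For sufficiently small $B$, the following hold.*

(a) *There is a continuous $\lambda:B\to\ell+\mathbf C^*$ such that $\lambda(z)\circ\widehat T(z)$ vanishes on $V$. Hence a continuous map $h:B\to N$ is defined by*
$$\langle h(z),u\rangle=\lambda(z)(\widehat T(z)u),\qquad u\in L. \tag{3.3}$$

(b) *Put $\Lambda=\max_B\|\lambda\|$. There is $\kappa>0$ such that, if $u\in L$ is a unit vector with $\operatorname{dist}(\widehat T(z)u,-\mathbf C)\le\varepsilon\le\kappa$, then $\|\pi_Nu\|\ge1/2$ and $\langle h(z),u\rangle\le\Lambda\varepsilon$.*

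(c) *$P\cap B=\{z\in B_0:h(z)=0\}$. There are linear maps $J(z):N\to L$, continuous in $z$, with $\pi_NJ=\mathrm{id}$, $\|J\|\le2$, and $\widehat TJ=0$ on $P\cap B$.*

*Proof.* (a) Consider the convex cone $\{\mu\circ\widehat T(z_0)|_V:\mu\in\mathbf C^*\}$ in $V^*$. If all its elements are nonnegative at $u\in V$, then $\widehat T(z_0)u\in\mathbf C$, so $u=0$ by Lemma 3.7. The cone therefore lies in no half-space, and so it equals $V^*$.

Choose $\mu_1,\dots,\mu_k\in\mathbf C^*$ inducing a basis of $V^*$. Then choose $\mu_0\in\mathbf C^*$ so that $\ell+\mu_0+\dots+\mu_k$ induces zero. For
$$\lambda(z)=\ell+\mu_0+\sum_{j=1}^kt_j(z)\mu_j,$$
the required condition is a square linear system in the $t_j$. At $z_0$ it is nonsingular with solution $t_j=1$. Its solution is therefore continuous and positive nearby.

(b) By compactness of the unit sphere of $V$, there is $\kappa>0$ with
$$\operatorname{dist}(\widehat T(z_0)u,-\mathbf C)\ge4\kappa\|\pi_Vu\|,\qquad u\in L.$$
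Shrink $B$ so that $\|\widehat T(z)-\widehat T(z_0)\|\le\kappa$. The hypothesis then gives $\|\pi_Vu\|\le1/2$, and hence $\|\pi_Nu\|\ge1/2$. The second inequality follows from (3.3), since $\lambda(z)\in\mathbf C^*$.

(c) Choose a bounded linear map $\Pi:\mathbf Z\to V$ with $\Pi\widehat T(z_0)|_V=\mathrm{id}$, and put
$$J(z)u=u-(\Pi\widehat T(z)|_V)^{-1}\Pi\widehat T(z)u.$$
Near $z_0$ we have $\pi_NJ=\mathrm{id}$, $\|J\|\le2$, and $J(z)N=\ker\Pi\widehat T(z)\supseteq\ker\widehat T(z)$.

If $z\in P\cap B$, both kernels have dimension $q$ by (R3). Hence $\widehat T(z)J(z)=0$, and
$$\|h(z)\|^2=\langle h(z),J(z)h(z)\rangle=0.$$
Conversely, let $z\in B_0$ and $h(z)=0$. The strictly positive functional $\lambda(z)$ then annihilates $\widehat T(z)L$, so $z\in P$ by Lemma 3.7. □

We call $h$ the *reduced map*.

**Theorem 3.9.** *Let $z_0\in P$ be regular. For every sufficiently small $B$, the set $B$ is robust if and only if $h:B_0\to N$ is not a uniform limit of continuous zero-free maps. Thus $z_0$ is essential exactly when it is a stable zero of $h|_{\Sigma_0}$ in this sense for all small $B$.*

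*Proof.* Suppose that $B$ is not robust. Given $\delta>0$, take a reduced $\varepsilon$-field $u$ of unit vectors with $\varepsilon\le\kappa$ and $\Lambda\varepsilon<\delta/4$. At a zero of $h-\delta\pi_Nu$, Lemma 3.8(b) would give
$$\Lambda\varepsilon\ge\langle h,u\rangle=\delta\|\pi_Nu\|^2\ge\delta/4.$$
So $h-\delta\pi_Nu$ is a zero-free map within $\delta$ of $h$.

Conversely, suppose that $h$ is a uniform limit of zero-free maps, and fix $\varepsilon>0$. By Lemma 3.8(c), the relatively open sets
$$O_0=\{z\in B_0:\|\widehat TJ\|<\varepsilon/2\},\qquad O_1=\{z\in B_0:\|\widehat TJ\|<\varepsilon\}$$
contain $P\cap B$. We construct one field on $O_1$ and another outside $O_0$, and then join them.

Choose $m>0$ with $\|h\|\ge m$ on $B_0\setminus O_0$, and a zero-free $h'$ with $\|h'-h\|<m/2$. Let $\theta:B_0\to[0,1]$ be continuous, equal to $1$ where $\|h\|\le m/2$ and to $0$ where $\|h\|\ge m$. Then $h''=h+\theta(h'-h)$ is zero-free and equals $h$ outside $O_0$. Put
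$$u_0=-Jh''/\|Jh''\|.$$
Since $\|Jh''\|\ge\|h''\|$, we have $\|\widehat Tu_0\|\le\varepsilon$ on $O_1$.

The compact set $B_0\setminus O_0$ misses $P$. By Lemmas 3.7 and 2.3, it carries a unit field $w$ in $L$ with $\widehat Tw\in-\mathbf C_\eta$. For $p\in\mathbf C_\eta$,
$$\lambda(z)(p)\ge\bigl(1-\eta\|\lambda(z)-\ell\|\bigr)\ell(p).$$
So for small $\eta$ we have both $\operatorname{dist}(\widehat Tw,-\mathbf C)\le\varepsilon$ and $\langle h,w\rangle<0$.

Let $\chi:B_0\to[0,1]$ be continuous, equal to $1$ on $\operatorname{cl}O_0$ and to $0$ outside $O_1$. Put $u=\chi u_0+(1-\chi)w$. This field is continuous on $B_0$, and $\operatorname{dist}(\widehat Tu,-\mathbf C)\le\varepsilon$.

It remains to exclude cancellation. Outside $O_0$ we have $\langle u_0,h/\|h\|\rangle\le-1/2$ and $\langle w,h\rangle<0$. Therefore
$$\|u\|\ge\max\{\chi/2,\,1-2\chi\}\ge1/5.$$
On $O_0$ we have $\|u\|=1$. Thus $u$ is a reduced $5\varepsilon$-field, and $B$ is not robust by Lemma 3.7. □

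**Theorem 3.10.** (a) *An isolated efficient solution that is not proper is not essential.*

(b) *Let $z_0$ be an isolated point of $P$ satisfying (R1) and (R2). Suppose that near $z_0$ the set $\Sigma_0$ is a topological manifold without boundary, of dimension $n\ge1$. Then $q\ge1$, and $z_0$ is essential if and only if*
$$\sigma(z_0):=[h|_{\Sigma_0}]\in\pi_{n-1}(S^{q-1})$$
*is nonzero.*

*In particular, (b) applies to every interior isolated point of $P$, with $n=\dim\mathbb X$, $k=\operatorname{rank}T(z_0)$ and $q=n-k$.*

*Proof.* Part (a) follows from Corollary 3.4. In (b), the point $z_0$ is regular, and it is an isolated zero of $h|_{\Sigma_0}$ by Lemma 3.8(c). This forces $q\ge1$. Now apply Theorem 3.9 and Lemma 2.4. □

The class does not depend on the choice of $\lambda$: the admissible choices form a convex set, and all give the same zero set.

Let $\Gamma^m$ denote $m$ independent copies of $\Gamma$, with strategy sets $E^m$ and $D^m$, cone $C^m$, and componentwise data and constraints.

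**Corollary 3.11.** *Let $z_0$ be an interior isolated point of $P$.*

(a) *$k=0$ if and only if $z_0$ is a strong solution.*

(b) *Let $k\ge1$. For every continuous weight $\mu(z)\in C^\#\times C^\#$, the scalarized field $z\mapsto T(z)^*\mu(z)$ has degree zero on small spheres about $z_0$.*

(c) *The point $(z_0,\dots,z_0)$ is essential for $\Gamma^m$ for every $m$ if and only if $z_0$ is strong and $h$ has nonzero degree.*

*Proof.* (a) If $T(z_0)=0$, then $F_i(z_0,v)\in C$ by convexity. If $z_0$ is strong, then $T_i(z_0)v\in C$ for all $v$, so $T_i(z_0)=0$.

(b) Near $z_0$, the zeros of any such field lie in $P$. Since the weights form a convex set, the degree is independent of $\mu$. Some constant weight does not annihilate the range of $T(z_0)$. Otherwise $\ell+\mathbf C^*$, and hence $\mathbf C^*$, would annihilate it, and the range would lie in $\mathbf C\cap(-\mathbf C)=\{0\}$. For this weight the field has no zero near $z_0$, so its degree is zero.

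(c) The proper solutions of $\Gamma^m$ form $P^m$, and its reduced map is $h^{\times m}=h\times\dots\times h$. If $k=0$, this map has degree $(\deg h)^m$, which determines its class.

Let $k\ge1$. We may replace $h$ by the positively homogeneous extension of its restriction to a small sphere. By Lemma 2.5, there are $m$ and $s$ with $[h^{\times m}\times\mathrm{id}_{N^s}]=0$. The factorization
$$h^{\times(m+s)}=(h^{\times m}\times\mathrm{id}_{N^s})\circ(\mathrm{id}\times h^{\times s})$$
then gives $[h^{\times(m+s)}]=0$. Theorem 3.10 completes the proof. □

**Example 3.12.** For a continuous map $M:\mathbb R^d\to\mathbb R^{m\times d}$, let $\Gamma_M$ be the vector variational inequality given by
$$Y=\{0\},\qquad S_1\equiv E=[-2,2]^d,\qquad C=\mathbb R^m_+,\qquad F_1(x,v)=M(x)v,\qquad F_2=0.$$
Let $\ell$ be the sum of the coordinates. Write $\mathbf 1$ for a vector of ones and $\mathbf e_j$ for the standard basis vectors.

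Take any class in $\pi_{k+q-1}(S^{q-1})$, where $k\ge0$ and $q\ge1$. Represent it by a map $h:\mathbb R^{k+q}\to\mathbb R^q$ vanishing only at $0$. Let $M$ have the rows
$$M_0(x)=(-\mathbf 1,h(x)),\qquad M_j(x)=(\mathbf e_j,0),\quad j=1,\dots,k,$$
in $\mathbb R^k\times\mathbb R^q$. A nontrivial nonnegative combination of the rows vanishes exactly when its coefficients are equal and $h(x)=0$. So $0$ is proper, and it is the only interior weak solution. With $\lambda=\ell$, its reduced map is $h$. Thus every class occurs in Theorem 3.10.

## 4 Applications

### 4.1 Symmetric mixed vector quasi-equilibrium problems

The mixed problems of [12] have data of the form
$$F_1(z,v)=M_1(z)v+f(x+v,y)-f(x,y),\qquad F_2(z,v)=M_2(z)v+g(x,y+v)-g(x,y).$$
This class contains the problems $\Gamma_M$ and is closed under $\Gamma\mapsto\Gamma+\Delta$. By Theorem 3.2(ii), the criteria of Section 3 remain necessary and sufficient when a smooth mixed problem is perturbed only within this class. For nonisolated solutions they cannot be replaced by a computable test.

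**Theorem 4.1.** *No algorithm decides, given a continuous, positively homogeneous, piecewise linear map $M:\mathbb R^{10}\to\mathbb R^{8\times10}$ with rational data, whether the solution $0$ of $\Gamma_M$ is essential.*

*Proof.* Let $(\mathcal X,\mathcal A,\varphi)$ be as in Lemma 2.6. Realize $S^2$ as the boundary of a rational convex polytope about $0\in\mathbb R^3$.

Using rational points on a moment curve, embed $\mathcal X$ linearly in a nine-dimensional facet of $\Omega=\partial[-1,1]^{10}$. Compute a rational triangulation of $\Omega$ in which subdivisions of $\mathcal X$ and $\mathcal A$ are subcomplexes. After a barycentric subdivision, both are full subcomplexes.

Define maps $s:\Omega\to[0,1]$ and $h:\Omega\to\mathbb R^3$, affine on each simplex, by their values at the vertices. Put $s=1$ at the vertices of $\mathcal X$ and $s=0$ at the others. Put $h=\varphi$ at the vertices of $\mathcal A$ and $h=0$ at the others. On $\Omega$, let $M$ have the rows
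$$M_0=((1-2s)\mathbf 1,h),\qquad M_j=(\mathbf e_j,0),\quad j=1,\dots,7,$$
in $\mathbb R^7\times\mathbb R^3$. Extend $M$ to be positively homogeneous of degree one. We show that $0$ is essential exactly when $\varphi$ does not extend.

Suppose that $0$ is not essential. Then for some small $r>0$, the set $r\mathcal X$ carries $\varepsilon$-fields for every $\varepsilon$. After rescaling, for each $\varepsilon>0$ there is a unit field $v=(v',v'')$ on $\mathcal X$ with
$$v_j'\le\varepsilon\quad(j=1,\dots,7),\qquad -\sum_jv_j'+\langle h,v''\rangle\le\varepsilon.$$
Adding these inequalities gives $\langle h,v''\rangle\le8\varepsilon$.

Fix $0<\delta<\min\|\varphi\|$. At a zero of $h-\delta v''$, we would have $\langle h,v''\rangle=\delta\|v''\|^2\ge0$. This gives $|v_j'|\le7\varepsilon$ and $\|v''\|^2\le8\varepsilon/\delta$, contradicting $\|v\|=1$ for small $\varepsilon$. Thus $h-\delta v''$ is zero-free on $\mathcal X$. On $\mathcal A$ it is homotopic to $\varphi$ in $\mathbb R^3\setminus\{0\}$, so $\varphi$ extends.

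Conversely, suppose that $\varphi$ extends over $\mathcal X$. Discarding the barycentric coordinates outside $\mathcal X$ and renormalizing retracts $\{s>0\}$ onto $\mathcal X$. So $\varphi$ extends to a zero-free map $\psi$ on $\{s>0\}$.

In the same way, $\{h\ne0\}$ retracts onto $\mathcal A$ by a map $p$, and there $h$ is a positive multiple of $\varphi\circ p$. The segment from $x$ to $p(x)$ stays in $\{s>0\}$. Hence $h/\|h\|$ is homotopic to $\psi/\|\psi\|$ on $\{h\ne0\}$. By Borsuk's theorem, for each $\delta\in(0,1)$ there is a continuous unit field $\psi_\delta$ on $\{s\ge1/3\}$ that equals $h/\|h\|$ wherever $\|h\|\ge\delta$.

Choose a continuous $\chi:\Omega\to[0,1]$, equal to $1$ on $\{s\ge1/2\}$ and to $0$ on $\{s\le1/3\}$. Put
$$v=(-(1-\chi)\mathbf 1,\,-\chi\psi_\delta).$$
Then $\|v\|\ge1/2$, $M_jv\le0$ for $j\ge1$, and
$$M_0v=-7(1-2s)(1-\chi)-\chi\langle h,\psi_\delta\rangle\le\delta.$$

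With $t(x)=\min\{1,\|x\|_\infty/\delta\}$, extend this field over $[-1,1]^{10}$ by
$$x\mapsto t(x)\,v(x/\|x\|_\infty)+(1-t(x))(-\mathbf 1,0),$$
taking the value $(-\mathbf 1,0)$ at $x=0$. Where $t<1$, the first seven coordinates are negative and $\|M(x)\|=O(\delta)$. So this is an $O(\delta)$-field. By Theorem 3.2, the cube $[-1,1]^{10}$ is not robust, and $0$ is not essential. □

### 4.2 Symmetric vector quasi-equilibrium problems

A *game* is a mixed problem with $M_1=M_2=0$, where $f,g:X\times Y\to Z$ are continuous and $C$-convex in the player's own variable. A *$\delta$-payoff perturbation* is a game whose payoffs are within $\delta$ of $f$ and $g$ on the $\rho$-neighborhood of $K$. Allowing only these perturbations defines *payoff-essential* solutions. Every essential solution is payoff-essential.

With $\Gamma_M$ we associate the *imitation game* on $E=D=[-2,2]^d$, with constraints $S_1\equiv E$ and $S_2\equiv D$, and with
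$$f(x,y)=M(y)(x-y)+\tfrac12\|x-y\|^2\mathbf 1,\qquad g(x,y)=\tfrac12\|x-y\|^2\mathbf 1.$$
By strict convexity, its efficient solutions are the pairs $(x,x)$ with $x$ a weak solution of $\Gamma_M$.

**Theorem 4.2.** *An efficient solution $x_0$ of $\Gamma_M$ is essential if and only if $(x_0,x_0)$ is payoff-essential in the imitation game. Consequently, payoff-essentiality is undecidable for games with rational piecewise quadratic payoffs, eight criteria and ten variables per player.*

*Proof.* Let $Q\subseteq E$ be compact. If $Q$ is not robust, Remark 3.3 gives arbitrarily small $\Delta$ such that $\Gamma_{M+\Delta}$ has no weak solution in $Q$. The corresponding imitation game has no efficient solution with $x\in Q$.

Now let $Q$ be robust, and let $(f',g')$ be a $\delta$-payoff perturbation. For $\nu>0$, let $b_\nu(x)$ be the unique minimizer over $D$ of $\ell(g'(x,y))+\nu\|y-x\|^2$. The map $b_\nu$ is continuous. Comparison with $y=x$ gives $\|b_\nu(x)-x\|=O(\sqrt\delta)$, uniformly in $\nu$. Hence, as $\delta\to0$,
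$$F^\nu(x,v)=f'(x+v,b_\nu(x))-f'(x,b_\nu(x))$$
is an arbitrarily small perturbation of $M(x)v+\frac12\|v\|^2\mathbf 1$, uniformly in $\nu$.

The latter problem has the same derivative as $\Gamma_M$, so $Q$ is robust for it. For small $\delta$, Theorem 3.2(iv) gives $\eta>0$, independent of $\nu$, and $x_\nu\in Q$ with
$$F^\nu(x_\nu,u-x_\nu)\notin-C_\eta,\qquad u\in E.$$

Let $(x,y)$ be a cluster point of $(x_\nu,b_\nu(x_\nu))$ as $\nu\downarrow0$. Then $y$ minimizes $\ell(g'(x,\cdot))$. Since $C_\eta$ is open, $f'(u,y)-f'(x,y)\notin-C_\eta$ for all $u\in E$. Thus $(x,y)$ is efficient, with $x\in Q$ and $\|y-x\|=O(\sqrt\delta)$.

This proves the equivalence. The last assertion follows from Theorem 4.1. □

**Example 4.3.** Let $h:\mathbb R^4\to\mathbb R^3$ be the Hopf map
$$h(y)=\bigl(y_1^2+y_2^2-y_3^2-y_4^2,\ 2y_1y_3+2y_2y_4,\ 2y_2y_3-2y_1y_4\bigr).$$
Up to terms independent of $x$, the first payoff in the imitation game of Example 3.12 is
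$$f(x,y)=\tfrac12\|x-y\|^2(1,1)+\bigl(-x_1+\langle h(y),(x_2,x_3,x_4)\rangle,\ x_1\bigr).$$
The origin is an isolated efficient solution. It is proper, and $k=1$.

The reduced map of the game has the form
$$\bigl(\alpha(z)h(y)+\beta(z)(x_j-y_j)_{j=2}^4,\ \ \beta'(z)(y-x)\bigr),$$
with $\alpha,\beta,\beta'>0$. Deforming $\beta$ to $0$ and $\alpha,\beta'$ to $1$ creates no new zeros. So its class is, up to sign, the fourfold suspension of $[h]$, which is nonzero. Hence the origin is essential. Yet by Corollary 3.11(b), every strictly positive scalarization has local degree zero.

If $h$ is replaced by a map representing twice the Hopf class, the origin remains payoff-essential by Theorem 4.2. It is no longer essential, because the suspension vanishes. So the two notions differ.

A criterion using only payoff perturbations is obtained by allowing duplicate strategies, in the spirit of Kohlberg and Mertens [14]. An *inflation* of a game gives each player finitely many additional coordinates. These range over a fixed compact convex neighborhood of the origin and affect neither the payoffs nor the original constraints.

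Call $z_0$ *hyperstable* if, for every inflation and every neighborhood of $z_0$, all sufficiently small payoff perturbations of the inflation have an efficient solution whose original coordinates lie in that neighborhood.

**Theorem 4.4.** *In a smooth game, an interior isolated point $z_0$ of $P$ is hyperstable if and only if the stable class of $\sigma(z_0)$ in $\pi_k^S$ is nonzero. In particular, such a point is never hyperstable when $k=4$, $5$ or $12$.*

*Proof.* Let $B$ be a small closed ball of interior points with $B\cap P=\{z_0\}$, on which Lemma 3.8 holds.

Suppose that $z_0$ is not hyperstable. For some inflation, with additional coordinates $\xi\in\Omega\subseteq\mathbb R^s$, and for some such $B$, the set $B\times\Omega$ is not robust. Fix $0<\delta<\min_{\partial B}\|h\|$, and fix $\theta>0$ with $\theta\|\xi\|\le1/2$ on $\Omega$. Take a unit $\varepsilon$-field $(v,w)$ on $B\times\Omega$ and put
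$$\Xi(z,\xi)=\bigl(h(z)-\delta\pi_Nv(z,\xi),\ \theta\xi-w(z,\xi)\bigr).$$
At a zero of $\Xi$ we would have $\|v\|\ge1/2$. If $2\varepsilon\le\kappa$, Lemma 3.8(b) then gives $\|\pi_Nv\|\ge1/4$, and hence $\delta/16\le\langle h,v\rangle\le\Lambda\varepsilon$. So $\Xi$ is zero-free for small $\varepsilon$.

Consider the linear homotopy from $\Xi$ to $(h(z),\xi)$. On $\partial B\times\Omega$, its first component is nonzero. On $B\times\partial\Omega$, its second component has positive inner product with an outer normal of $\Omega$ at $\xi$, because $w$ lies in the tangent cone and $0\in\operatorname{int}\Omega$. Thus $[h\times\mathrm{id}_{\mathbb R^s}]=0$, and the stable class vanishes.

Conversely, suppose that $[h\times\mathrm{id}_{\mathbb R^s}]=0$ for some $s$. Give the first player coordinates $\xi\in[-1,1]^s$, and write $\tilde x=(x,\xi)$. For $\theta>0$, put
$$f_\theta(\tilde x,y)=f(x,y)+\tfrac\theta2\|\xi\|^2e.$$
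The only proper solution of $(f_\theta,g)$ in $Q=B\times[-1,1]^s$ is $(z_0,0)$. Its reduced map is $(h(z),\theta\lambda_1(z)(e)\xi)$, whose class is zero. By Theorem 3.10 and Corollary 3.4, $Q$ is not robust. Theorem 3.2 therefore gives arbitrarily small $\Delta_i(\tilde x,y)$ that remove all efficient solutions from $Q$. Extend them to the whole space with the same bounds.

Now give the first player further coordinates $y'$, ranging over a cube containing $D$. Give the second player coordinates $x'$, ranging over a cube containing $E\times[-1,1]^s$. Put
$$f'=f_\theta(\tilde x,y)+\Delta_1(x',y)\tilde x+\theta\|y'-y\|^2e,$$
$$g'=g(x,y)+\Delta_2(\tilde x,y')y+\theta\|x'-\tilde x\|^2e.$$
Each payoff is $C$-convex in its player's own variables. As $\theta$ and $\Delta$ tend to zero, these are arbitrarily small payoff perturbations of one fixed inflation.

At an efficient solution we must have $y'=y$ and $x'=\tilde x$. Deviations in $\tilde x$ and in $y$ then show that $(\tilde x,y)$ is efficient for $(f_\theta,g)+\Delta$. So it lies outside $Q$, and $z_0$ is not hyperstable.

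The last assertion follows from Lemma 2.5. □

### 4.3 Generalized semi-infinite programs

Let $\Psi:K\to\mathbb R$ be continuous, and let $\operatorname{val}(\Gamma)$ be its infimum over the efficient solutions of $\Gamma$, with $\inf\emptyset=+\infty$. This is the value of the program (GSIP3) of [12] for a real objective. For smooth $\Gamma$, the value that can be guaranteed under vanishing errors in the data is
$$\operatorname{val}^+(\Gamma)=\lim_{\delta\downarrow0}\ \sup\{\operatorname{val}(\Gamma'):\Gamma'\text{ is a }\delta\text{-perturbation of }\Gamma\}.$$

**Theorem 4.5.** *For a smooth problem, $\operatorname{val}^+(\Gamma)$ is the infimum of those $\alpha$ such that, for some $\varepsilon>0$, the set $\{\Psi\le\alpha\}$ carries no $\varepsilon$-field. For the problems of Theorem 4.1 and $\Psi(x)=\|x\|_\infty$, one has $\operatorname{val}(\Gamma_M)=0$, but no algorithm approximates $\operatorname{val}^+(\Gamma_M)$ within $1/3$.*

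*Proof.* If $\{\Psi\le\alpha\}$ is robust, then $\operatorname{val}^+\le\alpha$. If $\operatorname{val}^+<\alpha$, then this set is robust. The formula follows from Theorem 3.2.

For the instances constructed in Theorem 4.1, $\operatorname{val}^+=0$ when $\varphi$ does not extend. When $\varphi$ extends, the cube $[-1,1]^{10}$ is not robust, so $\operatorname{val}^+\ge1$. Lemma 2.6 completes the proof. □
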